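# On the domain of trust of elementary subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which Banach spaces an elementary subdifferential, in the sense of Ioffe, can be trusted, and how small it can be. The first part concerns the subdifferential $\partial_0$ defined by concave supports that are Gâteaux differentiable at the point of contact. It is contained in the Dini–Hadamard subdifferential. On every weak Asplund space, lower semicontinuous functions are densely $\partial_0$-subdifferentiable, and the fuzzy minimization rule holds when the second term is convex and continuous. The rule holds on $X$ with an arbitrary Lipschitz second term if $X\times X$ is weak Asplund. In particular, both subdifferentials are trusted on Stegall's class. The proofs rest on a theorem about points of weak\* continuity of maps into duals of weak Asplund spaces. In the second part we show that $\partial_0$ is the least elementary subdifferential trusted on each of three classes: separable spaces, weakly compactly generated spaces and Stegall's class. It agrees with the Dini–Hadamard subdifferential on all Lipschitz functions on $X$ exactly when $X$ is separable.

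**Keywords.** Elementary subdifferential, Dini–Hadamard subdifferential, trustworthiness, weak Asplund space, Stegall's class.

**Mathematics Subject Classification.** 49J52, 46B20, 46B26, 46G05.

## 1 Introduction

At the base of Ioffe's theory [10] are the elementary subdifferentials, those for which $\partial f(x)+\partial g(x)\subset\partial(f+g)(x)$. Whether they can be trusted depends on the space. The Dini–Hadamard subdifferential is trusted if there is a Lipschitz Gâteaux differentiable bump [10, Theorem 7.7]. The Fréchet subdifferential is trusted precisely on Asplund spaces [10, Theorem 9.9]. Both theorems come from the smooth variational principles of Borwein–Preiss [2] and Deville–Godefroy–Zizler [3].

In the second theorem, Fabian's separable reduction [4] replaces smoothness of the space by generic differentiability of convex functions. That reduction is unavailable for Gâteaux differentiability. The earlier results we know in this case need a smooth bump or an underlying Asplund space, as in [6].

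We show that generic Gâteaux differentiability of convex functions suffices, and we find the smallest elementary subdifferential that works. It is the subdifferential $\partial_0$ of Definition 2.1.

1. On every weak Asplund space $X$, dense subdifferentiability holds for $\partial_0$, and so does the fuzzy minimization rule with a convex continuous second term. If $X\times X$ is weak Asplund, then $\partial_0$ and the Dini–Hadamard subdifferential are trusted on $X$ (Theorem 5.3). So they are trusted on every class of weak Asplund spaces that is closed under products.

2. An elementary subdifferential trusted on all separable spaces contains $\partial_0$ on these spaces, without any closure operation. The same holds for weakly compactly generated spaces and for Stegall's class (Theorem 6.4).

3. For Lipschitz functions, $\partial_0$ equals the Dini–Hadamard subdifferential on separable spaces. On every nonseparable space it is strictly smaller for some Lipschitz function (Theorem 7.1).

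An elementary subdifferential can be trusted only where convex functions are densely Gâteaux differentiable (Proposition 6.2). For classes closed under products, the sufficient and the necessary condition therefore differ only as "generically" differs from "densely".

Most of the work goes into Theorem 4.1. It says that every bounded hyperplane minimal map from a complete metric space into the dual of a weak Asplund space has a point of weak\* continuity. We encode the map in a single convex function, using the approximations of §3, and read off the point from a generic point of differentiability. In §5 this theorem takes the place of a smooth variational principle. Part 2 contains the lower bounds and the bibliographic comments.

**Notation.** Spaces are real Banach spaces, and functions take values in $(-\infty,\infty]$. Balls $B(x,r)$ are closed, and $B^*$ is the dual unit ball. For a bounded nonempty $A\subset X^*$ we put
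$$\sigma_A(x)=\sup_{a\in A}\langle a,x\rangle,\qquad \operatorname{osc}(A,x)=\sigma_A(x)+\sigma_A(-x).$$
For an affine function $\ell=\langle a,\cdot\rangle+c$ we put $|\ell|=\|a\|+|c|$. The standard facts of convex analysis that we use, and Ekeland's principle, are in [17].

# Part 1 Trustworthiness

## 2 Basic definitions

Following [10], a *subdifferential* assigns sets $\partial f(x)\subset X^*$ to functions on Banach spaces, subject to these rules.

- **(S1)** $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$.
- **(S2)** $\partial f(x)$ depends only on the values of $f$ near $x$.
- **(S3)** For convex $f$ it is the usual subdifferential.
- **(S4)** It contains $0$ at every local minimum in $\operatorname{dom}f$.
- **(S5a)** If $f(x)=\lambda g(Ax+b)+\langle a,x\rangle+c$, with $\lambda>0$ and $A$ a bounded linear surjection, then $\partial f(x)=\lambda A^*\partial g(Ax+b)+a$.
- **(S5b)** If $f(x,y)=g(x)+h(y)$, then $\partial f(x,y)\subset\partial g(x)\times\partial h(y)$.
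- **(S6)** If $f$ is $K$-Lipschitz near $x$, then $\partial f(x)\subset KB^*$.

It is *elementary* if $\partial f(x)+\partial g(x)\subset\partial(f+g)(x)$ whenever $f$ and $g$ are finite at $x$.

Let $f+g$ have a finite local minimum at $\bar x$. The *fuzzy minimization rule* asserts that for each $\varepsilon>0$ there are $x,u$ and $x^*\in\partial f(x)$, $u^*\in\partial g(u)$ with
$$\|x-\bar x\|<\varepsilon,\quad \|u-\bar x\|<\varepsilon,\quad |f(x)-f(\bar x)|<\varepsilon,\quad \|x^*+u^*\|<\varepsilon .$$
The subdifferential is *trusted* on $X$ if this holds for all lower semicontinuous (l.s.c.) $f$ and Lipschitz $g$ on $X$.

The Dini–Hadamard subdifferential $\partial_{DH}f(x)$ consists of the $x^*$ such that
$$\liminf_{t\downarrow0,\ k\to h}t^{-1}\big(f(x+tk)-f(x)\big)\ge\langle x^*,h\rangle\quad\text{for all }h .$$

A space is *weak Asplund* if every continuous convex function on an open convex set is Gâteaux differentiable at the points of a dense $G_\delta$ subset. If only a dense subset is required, it is a *Gâteaux differentiability space*.

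A space $X$ is in *Stegall's class* if every minimal upper semicontinuous map with nonempty compact values (minimal usco) from a Baire space into $(X^*,w^*)$ is single-valued on a residual set. This class is closed under finite products and consists of weak Asplund spaces. It contains the weakly compactly generated (WCG), Asplund and Gâteaux smooth spaces [5].

**Definition 2.1.** A *remainder* is a continuous convex $\psi:X\to\mathbb R$ with $\psi(th)=o(t)$ as $t\to0$ for every $h$. For $x\in\operatorname{dom}f$ we write $x^*\in\partial_0f(x)$ if there is a remainder $\psi$ such that
$$f(x+h)-f(x)-\langle x^*,h\rangle+\psi(h)\ge0\quad\text{for all $h$ near }0. \tag{2.1}$$

Remainders are nonnegative and Lipschitz near $0$, so $\partial_0f(x)\subset\partial_{DH}f(x)$.

**Proposition 2.2.** *$\partial_0$ is an elementary subdifferential.*

*Proof.* Remainders are preserved by sums, positive multiples and composition with bounded operators. This and the definition give everything except the inclusion $\partial_0(g\circ A)(x)\subset A^*\partial_0g(Ax)$ for surjective $A$.

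Let (2.1) hold for $f=g\circ A$ and $\|h\|<r$. Then $x^*$ vanishes on $\ker A$, so $x^*=A^*y^*$. By the open mapping theorem,
$$\tilde\psi(k)=\inf\{\psi(h)+\|h\|^2:Ah=k\}$$
is a remainder. For small $k$ we have $\tilde\psi(k)<r^2$, so only $\|h\|<r$ matter in the infimum. Hence $\tilde\psi$ witnesses $y^*\in\partial_0g(Ax)$. ∎

**Lemma 2.3.** *Let $q_n$ be sublinear functions with a common Lipschitz constant that tend to $0$ pointwise. Let $\rho_n$ decrease strictly to $0$. Suppose that for all $n$*
$$f(x+h)-f(x)-\langle x^*,h\rangle+q_n(h)\ge0\quad\text{if }\rho_{n+1}\le\|h\|\le\rho_n .$$
*Then $x^*\in\partial_0f(x)$.*

*Proof.* The function $\psi(h)=\sup_n\big(q_n(h)+2^{-n}(\|h\|-\rho_{n+1})\big)$ is convex and Lipschitz, vanishes at $0$, and satisfies (2.1). Fix $h$ and $N$. For small $t>0$ the terms with $n<N$ are negative at $th$. Therefore
$$\psi'(0;h)\le\max\Big\{0,\ \sup_{n\ge N}\big(q_n(h)+2^{-n}\|h\|\big)\Big\}.$$
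So the sublinear function $\psi'(0;\cdot)$ is nonpositive, hence zero. ∎

Taking $q_n=2^{-n}\|\cdot\|$ shows that $\partial_0$ contains the Fréchet subdifferential.

## 3 Resolutions of support functions

In this section $Z$ is a Banach space with open unit ball $O$, the set $A\subset B^*$ is nonempty, and $0<\eta\le1$. We approximate $\sigma_A$ by a supremum of pieces, one of which strictly exceeds all others somewhere in any given ball. This property has to survive later modifications of the pieces.

**Definition 3.1.** A convex function $v:Z\to\mathbb R$ is an *$\eta$-model* of $A$ if
$$v(z+h)-v(z)\le\sigma_A(h)+\eta\|h\|\quad(z,h\in Z), \tag{3.1}$$
$$\sigma_A\le v\le\sigma_A+\eta\quad\text{on }O. \tag{3.2}$$

In a family of functions $(u_i)$, the index $i$ *leads by $\gamma$* at $z$ if $u_i(z)\ge u_j(z)+\gamma$ for all $j\ne i$. It *leads* at $z$ if this holds for some $\gamma>0$.

**Definition 3.2.** An *$\eta$-resolution* of $A$ is a family $(A_i,\ell_i,\eta_i,c_i)_{i\in I}$, with $\ell_i$ affine, that satisfies the following conditions.

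- **(R1)** $\emptyset\ne A_i\subset A$, $\ |\ell_i|+\eta_i\le\eta$, $\ 0<\eta_i\le\eta/2$ and $0<c_i\le1$.
- **(R2)** $\sup_i(\sigma_{A_i}+\ell_i)\ge\sigma_A$ on $O$.
- **(R3)** Let $v_i$ be arbitrary $\eta_i$-models of $A_i$, and put $u_i=v_i+\ell_i$. Then every ball of radius $\rho$ in $O$ contains, for some $i$, a ball of radius $c_i\rho$ on which $i$ leads by $c_i\rho$.

The functions $u_i$ are $2$-Lipschitz. So, if all $c_i\le1/2$, it is enough for (R3) to find a point within $\rho/2$ of the centre at which some $i$ leads by $8c_i\rho$.

**Theorem 3.3.** *Let $Z$ be infinite dimensional. Let $\mathcal A$ be a family of nonempty subsets of $A$ such that every slice $\{a\in A:\langle a,z\rangle>\sigma_A(z)-\delta\}$, $\delta>0$, contains a member of $\mathcal A$. Then $A$ has an $\eta$-resolution with all $A_i\in\mathcal A$.*

*Proof.* Let $\kappa$ be the density character of $Z$, and let $(Q_\alpha)_{\alpha<\kappa}$ be a base of nonempty open subsets of $O$. The closed span of fewer than $\kappa$ vectors is a proper subspace. So we can recursively choose $z_\alpha\in Q_\alpha$ outside the closed span of its predecessors. Take $d_\alpha\in B^*$ and integers $m(\alpha)\ge1$ with
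$$\langle d_\alpha,z_\beta\rangle=0\quad(\beta<\alpha),\qquad \langle d_\alpha,z_\alpha\rangle\ge1/m(\alpha).$$
Put
$$\theta_\alpha=\frac{\eta}{4m(\alpha)},\qquad \eta_\alpha=\frac{\eta}{16m(\alpha)^2},\qquad \ell_\alpha=\theta_\alpha\big(2+\langle d_\alpha,\cdot\rangle\big).$$
Choose $A_\alpha\in\mathcal A$ on which $\langle\cdot,z_\alpha\rangle>\sigma_A(z_\alpha)-\eta_\alpha$. Define $I\subset\kappa$ recursively: $\alpha\in I$ if and only if
$$\sigma_{A_j}(z_\alpha)+\ell_j(z_\alpha)\le\sigma_A(z_\alpha)\quad\text{for all }j\in I,\ j<\alpha. \tag{3.3}$$

For every $\alpha<\kappa$ we have
$$\sup_{i\in I}(\sigma_{A_i}+\ell_i)(z_\alpha)>\sigma_A(z_\alpha). \tag{3.4}$$
If $\alpha\notin I$, this is the failure of (3.3). If $\alpha\in I$, take $i=\alpha$ and use $\ell_\alpha\ge\theta_\alpha>\eta_\alpha$ on $O$. Since the $z_\alpha$ are dense in $O$, (R2) follows. The conditions of (R1) on $A_i,\ell_i,\eta_i$ are clear.

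Now let $v_i$ be models, $u_i=v_i+\ell_i$ and $u=\sup_iu_i$. Let $i\ne j$ be in $I$, and let $z\in Z$, $\lambda>0$. We claim that
$$\begin{aligned}u_i(z+\lambda z_i)-u_i(z)&\ge\lambda\big(\sigma_A(z_i)+2\eta_i\big),\\ u_j(z+\lambda z_i)-u_j(z)&\le\lambda\big(\sigma_A(z_i)+\eta_j\big).\end{aligned} \tag{3.5}$$
By (3.1), applied at $z+\lambda z_i$ with $h=-\lambda z_i$, the increment of $v_i$ is at least $\lambda(\sigma_A(z_i)-2\eta_i)$. That of $\ell_i$ is at least $4\lambda\eta_i$. This gives the first line. The second follows from (3.1) and
$$\sigma_{A_j}(z_i)+\theta_j\langle d_j,z_i\rangle\le\sigma_A(z_i).$$
This inequality holds for $j>i$ because $\langle d_j,z_i\rangle=0$, and for $j<i$ by (3.3).

Fix $B(z,\rho)\subset O$ and put
$$\lambda_m=2^{-m-2}\rho,\qquad R_m=\frac\rho4+\lambda_m\quad(m\ge0),\qquad \gamma_m=\frac{\lambda_m\eta}{32m^2}\quad(m\ge1).$$
Call $m$ *eligible* if there are $i\in I$ with $m(i)=m$ and $z'\in B(z,R_m)$ such that $u_i(z')>u(z')-\gamma_m$.

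Eligible numbers exist. Indeed, take $z_\alpha\in B(z,\rho/4)$. Then $u(z_\alpha)>\sigma_A(z_\alpha)$ by (3.4), whereas $u_i\le\sigma_A+\eta/m(i)$ on $O$. So $u(z_\alpha)$ is approached by indices with a single value of $m(i)$.

Let $m$ be the least eligible number, with witnesses $i$ and $z'$. Put $z''=z'+\lambda_mz_i\in B(z,R_{m-1})$, and let $j\neq i$.

- If $m(j)\ge m$, then $\eta_j\le\eta_i$, and (3.5) gives $u_i(z'')-u_j(z'')\ge-\gamma_m+\lambda_m\eta_i=\gamma_m$.
- If $m(j)<m$, then $z''\in B(z,R_{m(j)})$ and $m(j)$ is not eligible. Hence $u_j(z'')\le u(z'')-\gamma_{m(j)}\le u(z'')-\gamma_m$.

Thus $u_j(z'')\le u(z'')-\gamma_m$ for all $j\ne i$. Consequently $u(z'')=u_i(z'')$, and $i$ leads by $\gamma_m$ at $z''\in B(z,\rho/2)$. So (R3) holds with $c_i=2^{-m(i)-6}\eta_i$. ∎

Resolutions can be iterated. A *tree of resolutions* is a rooted tree of height $\omega$ whose root carries $(A,\eta)$, and in which the children of each node $s$ index an $\eta_s$-resolution of $A_s$. Write $|s|$ for the level of $s$, and $s'\succeq s$ if $s'$ is $s$ or a descendant of $s$. Let $L_s$ be the sum of the $\ell$'s and $\pi_s$ the product of the $c$'s along the path to $s$. At the root these are $0$ and $1$. Put
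$$g_s=\sup_{s'\succeq s}(\sigma_{A_{s'}}+L_{s'}),$$
and let $g$ be this function for the root. It is convex and Lipschitz on $Z$. Call $z\in O$ *regular* if for each $n$ some node leads at $z$ in the family $(g_s)_{|s|=n}$.

**Lemma 3.4.** *A tree of resolutions has the following properties.*

(a) *$\eta_s\le2^{-|s|}\eta$, and $g_s-L_s$ is an $\eta_s$-model of $A_s$. On $O$, $g_s$ is the supremum of the $g_{s'}$ over the children $s'$ of $s$.*

(b) *For $n\ge1$, $(A_s,L_s,\eta_s,\pi_s)_{|s|=n}$ is an $\eta$-resolution of $A$.*

(c) *The regular points form a dense $G_\delta$ subset of $O$. At a regular point $z$ the leading nodes form a branch, along which $g_s(z)=g(z)$.*

*Proof.* By (R1), $|L_{s'}-L_s|\le\eta_s-\eta_{s'}$ for $s'\succeq s$. This gives the model property. By (R2), the term $s'=s$ in the definition of $g_s$ can be omitted on $O$. This proves (a).

In (b), conditions (R1) and (R2) follow at once by induction. For (R3), take models $v_{s'}$ at level $n+1$. For $|s|=n$, let $v_s$ be the supremum of $v_{s'}+\ell_{s'}$ over the children of $s$. It is an $\eta_s$-model of $A_s$. Apply (R3) for level $n$ to the given ball. Inside the ball so obtained, apply (R3) for the children of the leading node. The result is a ball of radius $\pi_{s'}\rho$ on which some $s'$ leads by $\pi_{s'}\rho$.

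By (a) and (b), level $n$ has a leader on a dense open set. The parent of a leader attains the value $g(z)$, so at a regular point it is the leader of its own level. This proves (c). ∎

## 4 Points of weak\* continuity

A map $\varphi$ from a topological space $T$ into $X^*$ is *hyperplane minimal* (compare [1]) if it has the following property. Whenever $U\subset T$ is open, $h\in X$ and $\langle\varphi(\tau),h\rangle>c$ for some $\tau\in U$, the same inequality holds throughout a nonempty open subset of $U$.

**Theorem 4.1.** *Let $X$ be weak Asplund and $T$ a nonempty complete metric space. Then every bounded hyperplane minimal map $\varphi:T\to X^*$ is weak\* continuous at some point.*

For given $h$, every nonempty open set contains another one, $U'$, with $\operatorname{osc}(\varphi(U'),h)$ as small as we wish. If $\dim X<\infty$, we apply this to the vectors of a basis and conclude by completeness. So assume $\dim X=\infty$.

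After renorming, $X=Y\times\mathbb R$ with the maximum norm. We identify $Y^*$ with the annihilator of $e=(0,1)$, and define $\chi:T\to Y^*$ by $\langle\chi(\tau),(y,t)\rangle=\langle\varphi(\tau),(y,0)\rangle$. The map $\chi$ is hyperplane minimal, and we may assume that its values lie in $B^*$. We write $O$ and $O_Y$ for the open unit balls of $X$ and $Y$.

For the next two lemmas fix a nonempty open $U\subset T$ and put $\sigma=\sigma_{\chi(U)}$. Let $G\subset X$ be a dense $G_\delta$ set on which $\sigma$ is Gâteaux differentiable, and let $p:G\to Y^*\cap B^*$ be the derivative. Then $p$ is norm-to-weak\* continuous and $\sigma_{p(G)}=\sigma$. We give $G$ a complete compatible metric.

**Lemma 4.2.** *For every nonempty open $V\subset G$ and $\delta>0$ there is a nonempty open $U(V,\delta)\subset U$ with*
$$\sigma_{p(V)}\le\sigma_{\chi(U(V,\delta))}\le\sigma_{p(V)}+\delta\|\cdot\|.$$

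*Proof.* Let $U(V,\delta)$ be the interior of $\{\tau\in U:\chi(\tau)\le\sigma_{p(V)}+\delta\|\cdot\|\}$. The right inequality is clear.

Fix $z\in V$, and take $\rho>0$ with $G\cap B(z,2\rho)\subset V$ (a norm ball). For $z'\in V$ we have $\sigma(z')-\sigma(z)\le\langle p(z'),z'-z\rangle$. Since $G$ is dense, it follows that $\sigma(z+\rho h)-\sigma(z)\le\rho\,\sigma_{p(V)}(h)$ for $\|h\|=1$. If $a\in\chi(U)$ and $\langle a,z\rangle>\sigma(z)-\delta\rho$, then
$$\rho\langle a,h\rangle\le\sigma(z+\rho h)-\sigma(z)+\delta\rho\le\rho\big(\sigma_{p(V)}(h)+\delta\big).$$
By hyperplane minimality there are therefore $\tau_k\in U(V,\delta)$ with $\langle\chi(\tau_k),z\rangle\to\sigma(z)$. By Šmulyan's criterion, $\chi(\tau_k)\to p(z)$ weak\*. This gives the left inequality. ∎

The next lemma provides resolutions whose leading sets are nearly constant on the points where they lead. Its mesh $\mu$ can be prescribed independently of $\eta$.

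**Lemma 4.3.** *Let $0<\eta\le1$ and $\mu>0$. The set $\chi(U)$ has an $\eta$-resolution $(\chi(U_i),\ell_i,\eta_i,c_i)$ on $X$, with nonempty open $U_i\subset U$, that has the following additional property.*

**(F)** *For any choice of models, every ball of radius $\mu$ in $O$ contains a nonempty open set on which one index $i$ leads and $\operatorname{osc}(\chi(U_i),\cdot)<3\eta$.*

*Proof. Step 1: an auxiliary tree.* By Theorem 3.3 and the continuity of $p$, there is a tree of resolutions on $Y$ with root $(p(G),\eta/2)$ and sets $A_s=p(V_s)$, where $V_s\subset G$ is open. We arrange that a child $s'$ of $s$ satisfies $\overline{V_{s'}}\subset V_s$ and $\operatorname{diam}V_{s'}<1/|s'|$. In this proof $L_s,\eta_s,\pi_s,g_s,g$ refer to this tree.

Let $y\in O_Y$ be regular, with leading branch $(s_k)$. The sets $V_{s_k}$ shrink to a point of $G$, so $\operatorname{osc}(p(V_{s_k}),y)<\eta$ for some $k$. Suppose that $s_k$ leads by $\gamma>0$. Then
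$$|s|\ge k\ \text{ and }\ g_s(y)>g(y)-\gamma\quad\Longrightarrow\quad\operatorname{osc}(p(V_s),y)<\eta, \tag{4.1}$$
because such a node satisfies $s\succeq s_k$.

*Step 2: the pieces.* The level $k$ depends on $y$. We use the remaining coordinate $t$ to select the level.

Take a finite $E\subset(-1,1)$ that contains $0$ and comes closer than $\mu$ to every point of $(-1,1)$. Take a sequence of distinct points $t_r\in(-1,1)\setminus E$ whose set of cluster points is $E$, each point of $E$ being approached from both sides. Put
$$w=\eta/16,\qquad b_r=\inf_{r'\ne r}|t_r-t_{r'}|,\qquad \delta_r=wb_r^2/4 .$$
Then $0<b_r\le\operatorname{dist}(t_r,E)<1$ and $\delta_r\to0$. Choose integers $n_r\ge r$ with $2^{-n_r}\le\delta_r$.

The indices are the pairs $i=(r,s)$ with $|s|=n_r$. Note that $\eta_s\le\delta_r$ for such a pair. Set
$$U_i=U(V_s,\eta_s/2),\qquad \eta_i=\eta_s/2,\qquad \ell_i(y,t)=L_s(y)+w(2t_rt-t_r^2+4)-\delta_r .$$
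Then $|\ell_i|+\eta_i\le\eta/2+6w\le\eta$. Also $\ell_i\ge L_s$ on $O$, so (R2) follows from Lemmas 4.2 and 3.4(b), applied with any fixed $r$.

Let $v_i$ be models and $u_i=v_i+\ell_i$. By Lemma 4.2, $v_i(\cdot,t)$ is an $\eta_s$-model of $p(V_s)$ for each $|t|<1$. So is $g_s-L_s$. Hence these two functions differ by at most $\delta_r$ on $O_Y$. For $(y,t)\in O$ this gives
$$-2\delta_r\le u_{(r,s)}(y,t)-\big[g_s(y)+w(t^2+4)-w(t-t_r)^2\big]\le0. \tag{4.2}$$
The same inequalities hold with $\Gamma_r=\sup_su_{(r,s)}$ and $g$ in place of $u_{(r,s)}$ and $g_s$. In particular,
$$\Gamma_r(y,t_r)\ge\Gamma_{r'}(y,t_r)+2\delta_r\qquad(r'\ne r). \tag{4.3}$$

*Step 3: proof of (R3).* Let $B((y_0,t_0),\rho)\subset O$. Choose $t\notin E$ with $|t-t_0|\le\rho/4$, and put $d=\operatorname{dist}(t,E)$.

We first check that $\sup_r\Gamma_r(y_0,t)$ is attained. Some $t_r$ lies strictly between $t$ and a nearest point of $E$. Let $b$ be its distance from that point, so that $b_r\le b<d$. Then
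$$w(t-t_r)^2+2\delta_r\le w\big((d-b)^2+b^2/2\big)<wd^2\le\liminf_{r'\to\infty}w(t-t_{r'})^2 .$$
By (4.2), only finitely many indices matter in the supremum. From now on let $r$ attain it.

Since $\chi(U_i)\subset Y^*$, (3.1) shows that $\xi\mapsto\Gamma_j(y_0,\xi)-2wt_j\xi$ is $\delta_j$-Lipschitz for every $j$. For $r'\ne r$ we have $\delta_r+\delta_{r'}\le w|t_r-t_{r'}|$. Hence $(\Gamma_r-\Gamma_{r'})(y_0,\cdot)$ is monotone, with difference quotients of modulus at least $wb_r$. It is nonnegative at $t$, and at least $2\delta_r$ at $t_r$ by (4.3).

Move from $t$ towards $t_r$ by $\min\{\rho/4,|t-t_r|\}$, and call the new point $t'$. Whichever the direction of monotonicity,
$$(\Gamma_r-\Gamma_{r'})(y_0,t')\ge\min\{2\delta_r,\ wb_r\rho/4\}\ge\delta_r\rho\qquad(r'\ne r).$$
These differences remain at least $\delta_r\rho/2$ at all $(y,t')$ with $y\in B(y_0,\delta_r\rho/8)$.

Apply Lemma 3.4(b) at level $n_r$ to this ball of $Y$ and the models $v_{(r,s)}(\cdot,t')$. We obtain $s$ and a point $(y',t')$, within $\rho/2$ of $(y_0,t_0)$, at which $(r,s)$ leads the whole family by $\pi_s\delta_r\rho/8$. So (R3) holds with $c_{(r,s)}=\pi_s\delta_r/64$.

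*Step 4: proof of (F).* Let $B((y_0,t_0),\mu)\subset O$. Take a regular $y$ with $\|y-y_0\|<\mu$, and take $k,\gamma$ as in (4.1). Choose $r\ge k$ with $|t_r-t_0|<\mu$ and $3\delta_r\le\gamma$. Put $x=(y,t_r)$.

Suppose that $u_i(x)>\sup_ju_j(x)-\delta_r$. By (4.3), $i=(r,s)$ for some $s$. By (4.2), $g_s(y)>g(y)-3\delta_r$. So (4.1) and Lemma 4.2 give $\operatorname{osc}(\chi(U_i),x)<2\eta$.

Every index that leads at a point within $\delta_r/8$ of $x$ is of this kind. The oscillation is $2$-Lipschitz in its second argument. It remains to apply (R3) to a sufficiently small ball around $x$. ∎

*Proof of Theorem 4.1.* We build a tree of resolutions on $X$ with root $(\chi(T),1)$ and sets $A_s=\chi(U_s)$, where the $U_s$ are open and decrease along branches.

- At a node $s$ of even level $n$ we use Lemma 4.3 with $U=U_s$, $\eta=\eta_s$ and $\mu=\pi_s/(n+1)$. The number $\pi_s$ is already defined at this stage.
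- At a node $s$ of odd level $n$ we use Theorem 3.3. For $\mathcal A$ we take the sets $\chi(U')$, where $U'$ is nonempty and open, $\overline{U'}\subset U_s$, $\operatorname{diam}U'<1/n$ and $\operatorname{osc}(\varphi(U'),e)<1/n$. Hyperplane minimality gives the hypothesis on slices.

Now $L_s,g_s,g$ refer to this tree. Let $P_N$ be the set of $x\in O$ at which some node $s$ leads its level and satisfies $\operatorname{osc}(A_s,x)<1/N$. This set is open.

It is also dense. Given a ball of radius $\rho$ in $O$, take an even $n\geq2$ with $1/(n+1)\le\rho$ and $3\cdot2^{-n}\le1/N$. By Lemma 3.4(b), some $s$ of level $n$ leads on a smaller ball of radius $\pi_s\rho\ge\pi_s/(n+1)$. By (F), this smaller ball contains a point of $P_N$.

Since $X$ is weak Asplund, there is a regular point $x\in\bigcap_NP_N$ at which $g$ is Gâteaux differentiable. Let $(s_n)$ be its leading branch. The sets $A_{s_n}$ decrease, so
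$$\beta_n:=\operatorname{osc}(A_{s_n},x)+\eta_{s_n}\to0 .$$
For $a\in A_{s_n}$, the affine function $\langle a,\cdot\rangle+L_{s_n}$ lies below $g$. By Lemma 3.4, its value at $x$ is at least $g(x)-\beta_n$. Using two such functions we get, for $h\in X$ and $\lambda>0$,
$$g(x+\lambda h)+g(x-\lambda h)-2g(x)\ge\lambda\operatorname{osc}(A_{s_n},h)-2\beta_n .$$
Let $n\to\infty$, divide by $\lambda$ and let $\lambda\to0$. This gives $\operatorname{osc}(\chi(U_{s_n}),h)\to0$ for every $h$.

The choices at odd levels give the same for $\varphi$. They also ensure that the open sets $U_{s_n}$ have a common point. At this point $\varphi$ is weak\* continuous. ∎

## 5 Fuzzy principles

Let $f$ be l.s.c. on $X$. Let $x\in\operatorname{dom}f$, let $W\subset X^*$ be nonempty, convex and weak\* compact, and let $r>0$. We call $(x,W,r)$ *admissible* if
$$f(x+h)+\sigma_W(h)\ge f(x)\qquad(\|h\|\le r).$$
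In any Banach space, $W$ can be cut down to a thin slice at the cost of a small displacement of $x$.

**Lemma 5.1.** *Let $(x,W,r)$ be admissible and $\varepsilon>0$. There is a nonempty convex weak\* compact $C\subset W+\varepsilon B^*$ with the following property. Let $e\in X$, $0<\delta\le\varepsilon$ and*
$$S=\{a\in C:\langle a,e\rangle\ge\sigma_C(e)-\delta\}.$$
*Then there are $x'$ and $r'$ such that $\|x'-x\|<\varepsilon$, $|f(x')-f(x)|<\varepsilon$, and both $(x',W+2\varepsilon B^*,r/2)$ and $(x',S+2\delta B^*,r')$ are admissible.*

*Proof.* Assume $x=0$ and $f(0)=0$. Let $q=\sigma_W+\varepsilon\|\cdot\|$, let $K>0$ be a Lipschitz constant of $q$, and put
$$m(z)=\inf_{\|u\|\le r}\big(f(u)+q(u-z)\big).$$
Then $m(0)=0$ and $m(z)-m(z+h)\le q(h)$. Suppose that
$$\|z\|<\rho,\qquad\|u\|\le r,\qquad f(u)+q(u-z)<m(z)+\rho. \tag{5.1}$$
Then $\varepsilon\|u\|\le f(u)+q(u)\le(2K+1)\rho$. So we can fix $\rho>0$ such that (5.1) implies $\|u\|<\min\{\varepsilon,r/2\}$ and $|f(u)|<\varepsilon$.

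Let $\Omega=\{\|z\|<\rho\}$ and
$$s(h)=\sup\Big\{\frac{m(z)-m(z+th)}t:\ t>0,\ \ z,z+th\in\Omega\Big\}.$$
This function is positively homogeneous and $-K\|\cdot\|\le s\le q$. It is also subadditive, because a segment in $\Omega$ with direction $h_1+h_2$ can be replaced by a fine zigzag in $\Omega$ with directions $h_1$ and $h_2$. Thus $s=\sigma_C$ for a nonempty convex weak\* compact $C\subset W+\varepsilon B^*$, and
$$m(z)-m(z')\le s(z'-z)\qquad(z,z'\in\Omega). \tag{5.2}$$

Given $e$ and $\delta$, put $c=s(e)-\delta$. On some segment in $\Omega$ with direction $e$, the mean slope of $m$ is less than $-c$. So its derivative along $e$ exists and is less than $-c$ at an inner point $z$ of the segment. Take $\lambda_0>0$ such that
$$z-\lambda e\in\Omega\quad\text{and}\quad m(z-\lambda e)\ge m(z)+\lambda c\qquad(0\le\lambda\le\lambda_0).$$
Choose $0<r_1\le\lambda_0\delta/(2K)$ with $B(z,r_1)\subset\Omega$. For $\|h\|\le r_1$ and all $\lambda\ge0$ we have
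$$m(z)-m(z+h)\le s(h+\lambda e)-\lambda c .$$
For $\lambda\le\lambda_0$ this follows from (5.2). For $\lambda>\lambda_0$ the right side is at least $\lambda_0\delta-K\|h\|\ge K\|h\|$. By the minimax theorem, the infimum of the right side over $\lambda\ge0$ is $\sigma_S(h)$. Hence
$$m(z)\le m(z+h)+\sigma_S(h)\qquad(\|h\|\le r_1). \tag{5.3}$$

On $B(0,r)\times B(0,r_1)$ consider
$$F(u,h)=f(u)+q(u-z-h)+\sigma_S(h)+\delta\|h\|.$$
By (5.3), $F(u,h)\ge m(z)+\delta\|h\|$ and $\inf F=m(z)$. Ekeland's principle gives $(x',h')$ such that $F(x',h')<m(z)+\min\{\rho,\delta r_1/2\}$ and
$$F(u,h)+\delta\max\{\|u-x'\|,\|h-h'\|\}\ge F(x',h') \tag{5.4}$$
on the whole domain. In particular $\|h'\|<r_1/2$. By (5.3), the points $z+h'$ and $x'$ satisfy (5.1). So $\|x'\|<\min\{\varepsilon,r/2\}$ and $|f(x')|<\varepsilon$.

Putting $(u,h)=(x'+k,h')$ in (5.4) shows that the first triple is admissible. Putting $(u,h)=(x'+k,h'+k)$ shows that the second is, with $r'=\min\{r,r_1\}/2$. ∎

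**Theorem 5.2.** *Let $X$ be a closed subspace of a weak Asplund space, let $f$ be l.s.c. on $X$, and let $(\bar x,W,r)$ be admissible. Then for each $\varepsilon>0$ there are $x$ and $x^*\in\partial_0f(x)$ with*
$$\|x-\bar x\|<\varepsilon,\qquad |f(x)-f(\bar x)|<\varepsilon,\qquad -x^*\in W+\varepsilon B^* .$$

*Proof.* We may assume that $X$ itself is weak Asplund. Otherwise extend $f$ by $+\infty$, replace $W$ by the set of all extensions of its elements that lie in a fixed large ball, and restrict the resulting subgradient to $X$.

A *position* is a quadruple $(x,W,r,\varepsilon)$ with $(x,W,r)$ admissible, $r\le1$ and $0<\varepsilon\le1/4$. For each position fix a set $C$ given by Lemma 5.1. A *successor* of the position is any position $(x',W',r',\varepsilon')$ such that

- $\|x'-x\|<\varepsilon$, $|f(x')-f(x)|<\varepsilon$, and $(x',W+2\varepsilon B^*,r/2)$ is admissible;
- $W'\subset C+\varepsilon B^*$, $\ r'\le r/2$ and $\varepsilon'\le\varepsilon r'$.

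Lemma 5.1 has the following consequence.

$(*)$ If $c<\sigma_C(h)$, there is a successor such that $\langle\cdot,h\rangle>c$ on $W'+4\varepsilon'B^*$.

Start from $(\bar x,W,\min\{r,1\},\varepsilon_0)$, with $4\varepsilon_0$ smaller than both $1$ and the given $\varepsilon$. Let $T$ be the set of all infinite sequences $\tau=(x_n,W_n,r_n,\varepsilon_n)_{n\ge0}$ of consecutive successors that begin with this position. Let two sequences be at distance $2^{-n}$ if they first differ at place $n$. Then $T$ is nonempty and complete. Denote by $U_n(\tau)$ the open set of sequences that agree with $\tau$ up to place $n$.

Put $D_n=W_n+4\varepsilon_nB^*$. Then
$$D_{n+1}\subset C_n+3\varepsilon_nB^*\subset D_n. \tag{5.5}$$
By compactness we can choose $\varphi(\tau)\in\bigcap_nD_n$.

The bounded map $\varphi$ is hyperplane minimal. Indeed, if $\langle\varphi(\tau),h\rangle>c$, then $\sigma_{C_n}(h)>c$ for all large $n$ by (5.5). By $(*)$, the inequality $\langle\varphi(\cdot),h\rangle>c$ then holds on a nonempty open subset of $U_n(\tau)$.

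By Theorem 4.1, $\varphi$ is weak\* continuous at some $\tau$. Fix this $\tau$ and put $a=\varphi(\tau)$. By $(*)$, $\sigma_{C_n}\le\sigma_{\varphi(U_n(\tau))}$. Together with (5.5), this gives
$$\sigma_{D_n}(h)\to\langle a,h\rangle\quad\text{for every }h. \tag{5.6}$$

Let $K$ bound the norms of the elements of $D_0$. The points $x_n$ converge to some $x$, with $\|x-x_n\|\le2\varepsilon_n$. The values $f(x_n)$ converge to some $\alpha$, with $|\alpha-f(x_n)|\le2\varepsilon_n$. Lower semicontinuity gives $f(x)\le\alpha$. For $n\ge1$ we have $2\varepsilon_n\le r_n$, so admissibility gives $f(x)\ge f(x_n)-2K\varepsilon_n$. Hence $f(x)=\alpha$.

Let $r_{n+1}/4\le\|h\|\le r_n/4$ and put $k=h+x-x_{n+1}$. Then $\|k\|\le r_n/2$, and therefore
$$f(x+h)\ge f(x_{n+1})-\sigma_{D_n}(k)\ge f(x)-\sigma_{D_n}(h)-2(1+K)\varepsilon_{n+1}.$$
Moreover, $\varepsilon_{n+1}\le\varepsilon_nr_{n+1}\le4\varepsilon_n\|h\|$. By (5.6), Lemma 2.3 applies with $x^*=-a$ and
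$$q_n=\sigma_{D_n}-\langle a,\cdot\rangle+8(1+K)\varepsilon_n\|\cdot\| .$$
Thus $-a\in\partial_0f(x)$. Finally, $a\in D_0\subset W+\varepsilon B^*$. ∎

**Theorem 5.3.** *Let $X$ be a closed subspace of a weak Asplund space and $f$ an l.s.c. function on $X$. The following hold for $\partial_0$, and hence for $\partial_{DH}$.*

(a) *$f$ has subgradients at a dense subset of $\operatorname{dom}f$.*

(b) *The fuzzy minimization rule holds for $f$ and any continuous convex $g$.*

(c) *If $X\times X$ is isomorphic to a closed subspace of a weak Asplund space, the subdifferential is trusted on $X$. In particular, it is trusted on Stegall's class.*

*Proof.* (a) By Ekeland's principle, the points $w$ for which some triple $(w,KB^*,r)$ is admissible are dense in $\operatorname{dom}f$. Apply Theorem 5.2.

(b) Let $f+g$ have a finite local minimum at $\bar x$. For $\delta>0$ let
$$W=\{a:\langle a,h\rangle\le g(\bar x+h)-g(\bar x)+\delta\ \text{ for all }h\}.$$
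This set is convex and weak\* compact, and it contains $\partial g(\bar x+h)$ for small $h$. So $g(\bar x+h)-g(\bar x)\le\sigma_W(h)$ for small $h$, and $(\bar x,W,r)$ is admissible for some $r$. By the Brøndsted–Rockafellar theorem, each element of $W$ is within $\sqrt\delta$ of a subgradient of $g$ at a point of $B(\bar x,\sqrt\delta)$. Apply Theorem 5.2 with $\delta$ small.

(c) Let $g$ be $K$-Lipschitz and let $f+g$ have a finite local minimum at $\bar x$. Then $f(x)+g(u)+K\|x-u\|$ has a local minimum at $(\bar x,\bar x)$. Apply Theorem 5.2 on $X\times X$ to the function $f(x)+g(u)$ and the set $W=\{(a,-a):\|a\|\le K\}$. Then use (S5b). ∎

# Part 2 Optimality

## 6 Lower bounds

**Lemma 6.1.** *Let $\partial$ be an elementary subdifferential.*

(a) *If $f$ is finite and continuous, $f\le g$ near $x$ and $f(x)=g(x)$, then $\partial f(x)\subset\partial g(x)$.*

(b) *If $F$ is Lipschitz on $Z$ and $J:X\to Z$ is any bounded operator, then $J^*\partial F(0)\subset\partial(F\circ J)(0)$.*

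*Proof.* Part (a) is [10, Proposition 2.6]: write $g=f+(g-f)$ and use (S4).

For (b), let $z^*\in\partial F(0)$. The operator $(h,z)\mapsto Jh+z$ is onto. By (S5a), $(J^*z^*,z^*)$ is a subgradient of $F(Jh+z)$ at the origin. This function is majorized by $F(Jh)+K\|z\|$, where $K$ is a Lipschitz constant of $F$, with equality at the origin. Apply (a) and (S5b). ∎

**Proposition 6.2.** *If some elementary subdifferential is trusted on $X$, then $X$ is a Gâteaux differentiability space.*

*Proof.* A continuous convex function agrees locally with a Lipschitz convex function $g$ on $X$. The fuzzy minimization rule for $(-g)+g$ shows that $\partial(-g)(x)\ne\emptyset$ for a dense set of $x$. If $x^*\in\partial(-g)(x)$, then $x^*+\partial g(x)\subset\partial0(x)=\{0\}$. So $g$ is Gâteaux differentiable at $x$. ∎

With Theorem 5.3(a) in place of the fuzzy rule, the same argument gives a statement about the spaces alone.

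**Corollary 6.3.** *Every closed subspace of a weak Asplund space is a Gâteaux differentiability space.*

Call a class of spaces *saturated* if it contains, together with $X$, every Banach space that is the closed span of countably many subspaces isomorphic to $X$. The separable spaces and the WCG spaces form saturated classes.

So does Stegall's class. If $Z$ is such a span, restriction maps $(Z^*,w^*)$ continuously and injectively into $(X^*,w^*)^{\mathbb N}$. The coordinates of a minimal usco are minimal uscos, and a countable intersection of residual sets is residual.

**Theorem 6.4.** *Let $\partial$ be an elementary subdifferential trusted on a saturated class $\mathcal X$. Then $\partial_0f(x)\subset\partial f(x)$ for every function $f$ on a space in $\mathcal X$ and every $x$.*

*Consequently, on the class of separable spaces, on the class of WCG spaces and on Stegall's class, $\partial_0$ is the least elementary subdifferential trusted on that class.*

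*Proof.* Let $\psi$ be a remainder on $X\in\mathcal X$. By Lemma 6.1(a) and (S5a), it suffices to prove that $0\in\partial(-\psi)(0)$. We construct a space in $\mathcal X$ whose norm, at every point, has increments that dominate a copy of $\psi$.

Let $\psi$ be Lipschitz on $B(0,2\rho)$. For $n\ge1$ put
$$N_n(h)=\sup\{|\langle a,h\rangle|:a\in\partial\psi(k),\ \|k\|\le2^{-n}\rho\}+2^{-n}\|h\|,\qquad \delta_n=2^{-2n-1}\rho .$$
The $N_n$ are equivalent norms on $X$ with a common Lipschitz constant. They tend to $0$ pointwise, because $\partial\psi(0)=\{0\}$ and $\partial\psi$ is norm-to-weak\* upper semicontinuous.

We have $\psi(h)\le\langle a,h\rangle$ for $a\in\partial\psi(h)$. So $\psi(h)\le N_n(h)-\delta_n$ when $2^{-n-1}\rho\le\|h\|\le2^{-n}\rho$. Hence
$$\psi(h)\le\sup_n\big(N_n(h)-\delta_n\big)\qquad(\|h\|\le\rho/2). \tag{6.1}$$

Let $E$ be the $c_0$-sum of the spaces $(X,N_n)$. Let $Z$ consist of the $E$-valued functions $z$ on the dyadic tree for which
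$$\operatorname{tail}_k(z):=\sup_b\sum_{s\in b,\ |s|\ge k}\|z(s)\|_E\to0\qquad(k\to\infty),$$
where $b$ runs through the infinite branches. With the norm $\|z\|=\operatorname{tail}_0(z)$, this is a Banach space in which the finitely supported functions are dense. So $Z\in\mathcal X$.

As $\partial$ is trusted on $Z$, there are $z\in Z$ and $z^*\in\partial(-\|\cdot\|)(z)$. The sum $\sum_{s\in b}\|z(s)\|_E$ depends continuously on $b$, so it equals $\|z\|$ for some branch $b$. Choose $1\le k_1<k_2<\cdots$ with $\operatorname{tail}_{k_n}(z)\le\delta_n/2$. Let $s_n$ be the sibling of the node of $b$ at level $k_n$. No branch contains two of the $s_n$.

For $h\in X$, let $Jh(s_n)$ be the element of $E$ with $h$ in the $n$th place and zeros elsewhere. Let $Jh$ vanish at all other nodes. Since $N_n(h)\to0$, we have $Jh\in Z$, and $\|Jh\|=\sup_nN_n(h)$. So $J$ is a bounded operator.

A branch through $s_n$ agrees with $b$ below level $k_n$. Summing along it gives
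$$\|z+Jh\|\ge\big(\|z\|-\delta_n/2\big)+\big(N_n(h)-\delta_n/2\big).$$
By (6.1), the function $R(h)=\|z+Jh\|-\|z\|$ therefore satisfies $R\ge\psi\ge0$ near $0$. Lemma 6.1 gives
$$J^*z^*\in\partial(-R)(0)\subset\partial(-\psi)(0)\subset\partial0(0)=\{0\}.$$
Thus $0\in\partial(-\psi)(0)$.

The last assertion follows from Proposition 2.2 and Theorem 5.3(c). ∎

## 7 Comparison with the Dini–Hadamard subdifferential

**Theorem 7.1.** *The equality $\partial_0f=\partial_{DH}f$ holds for all Lipschitz functions on $X$ if and only if $X$ is separable.*

*Proof.* Let $X$ be separable and $f$ be $K$-Lipschitz, with $f(0)=0$ and $0\in\partial_{DH}f(0)$. Take increasing finite dimensional subspaces $L_n$ with dense union. By compactness there are $\rho_n$, decreasing strictly to $0$, such that $f(k)\ge-2^{-n}\|k\|$ for $k\in L_n$, $\|k\|\le2\rho_n$. Comparing $h$ with a nearest point of $L_n$, we get
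$$f(h)+K\operatorname{dist}(h,L_n)+2^{1-n}\|h\|\ge0\qquad(\|h\|\le\rho_n).$$
By Lemma 2.3, $0\in\partial_0f(0)$. The general case follows from (S5a).

Now let $X$ be nonseparable. Choose unit vectors $x_\alpha$, $\alpha<\omega_1$, each at distance more than $1/2$ from the span of its predecessors. For $\alpha<\beta$ put $v_{\alpha\beta}=x_\alpha+x_\beta$. For distinct pairs and any real $\lambda$,
$$\|v_{\alpha\beta}-\lambda v_{\alpha'\beta'}\|\ge1/10. \tag{7.1}$$
Indeed, the norm exceeds $1/2$ if $\beta>\beta'$. Otherwise it is at least $\max\{\xi/2,\ 1/2-2\xi\}$, where $\xi=|\lambda|$ if $\beta<\beta'$ and $\xi=|1-\lambda|$ if $\beta=\beta'$.

Fix injections $e_\beta:\beta\to\{1,2,\dots\}$, put $t_{\alpha\beta}=1/e_\beta(\alpha)$, and define the $1$-Lipschitz function
$$f(h)=-\sup_{\alpha<\beta}\big(t_{\alpha\beta}/20-\|h-t_{\alpha\beta}v_{\alpha\beta}\|\big)^+ .$$
It vanishes outside the open balls with centres $t_{\alpha\beta}v_{\alpha\beta}$ and radii $t_{\alpha\beta}/20$. Each of these balls is at positive distance from $0$. By (7.1), a ray from $0$ meets at most one of them. So $f$ vanishes on an initial segment of every ray, and $0\in\partial_{DH}f(0)$.

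Let $\psi$ be a remainder. There are $t_0>0$ and an uncountable $\Lambda\subset\omega_1$ such that $\psi(2tx_\alpha)\le t/40$ for $\alpha\in\Lambda$ and $0<t\le t_0$. Take $\beta\in\Lambda$ with infinitely many predecessors $\alpha$ in $\Lambda$. The corresponding numbers $t=t_{\alpha\beta}$ are arbitrarily small, and for $t\le t_0$ convexity gives
$$f(tv_{\alpha\beta})+\psi(tv_{\alpha\beta})\le-t/20+t/40<0 .$$
Hence $0\notin\partial_0f(0)$. ∎

Thus no elementary subdifferential trusted on all separable spaces can omit a single Dini–Hadamard subgradient of a Lipschitz function on such a space. On the WCG spaces and on Stegall's class some can be omitted, and $\partial_0$ is the exact limit of this improvement.

## 8 Comments

**1.** The study of spaces on which l.s.c. functions are densely subdifferentiable goes back to Ioffe [8]. On Gâteaux smooth spaces the Borwein–Preiss principle [2] already yields concave supports, so the trustworthiness of $\partial_0$ there is implicit in their work. Spaces with a Gâteaux smooth norm [18] or a Lipschitz Gâteaux differentiable bump [14] are weak Asplund, and so are subspaces of Asplund generated spaces [5]. Each of these properties passes to squares, so Theorem 5.3(c) covers them all. Under additional set-theoretic axioms, Stegall's class also contains spaces whose duals are not even weak\* fragmentable [13].

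**2.** A selection of a minimal usco is hyperplane minimal, and the usco is single-valued wherever the selection is continuous. So Theorem 4.1 shows that the dual ball of a weak Asplund space is *weakly Stegall*: every minimal usco into it from a complete metric space is single-valued somewhere. Moors and Somasundaram [15] used this property as a sufficient condition for being a Gâteaux differentiability space. One cannot strengthen the conclusion to membership in Stegall's class, in view of Kalenda's consistent counterexample [11].

**3.** Treating the plays of a game as a complete metric space, as in Theorem 5.2, is a device from the theory of fragmentability; see [12]. Transfinite triangular systems were used to obtain separated families of functionals by Partington [16] and in [7]. Theorem 3.3 adapts this idea so that the separation survives changes of the pieces.

**4.** Earlier minimality theorems, such as those of [9] and [19], concern robust subdifferentials or closures of graphs. Theorem 6.4 gives an inclusion at the given point. For it, trustworthiness is needed on the whole saturated class, because the proof applies it to the auxiliary space $Z$.

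**5.** We have not proved the fuzzy minimization rule with a nonconvex Lipschitz second term under the sole assumption that $X$ is weak Asplund. Theorem 5.3(c) uses $X\times X$. This makes no difference for the classes considered in [10], which are closed under products by definition. Nor do we characterize the Gâteaux differentiability spaces on which an elementary subdifferential can be trusted.
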